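\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\gam}{\gamma}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\allowdisplaybreaks

\begin{document}

\title{The Least Variance of Discounted Dividends in the Brownian Model: Liquidation Thresholds and an Asymptotic $1/\e$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
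\maketitle

\begin{abstract}
A company can make its discounted dividends riskless by liquidating at once. We ask how much variance it must accept to do better in the mean, when its surplus is a Brownian motion with drift $a>0$ and volatility $b$, the discount rate is $\rho$, and the manager can commit to any adapted strategy. Cao, Li, Young, and Zou showed that liquidation is a mean-variance equilibrium for risk aversion at least $2a/b^2$. We prove that $2a/b^2$ is also the liquidation threshold of the committed manager if and only if $a^2\le\rho b^2$. As $\eps=\rho b^2/(2a^2)\to0$, with money measured in units of $a/\rho$, we find the least variance for every fixed expected gain in $(0,1)$ up to a factor $1+o(1)$, together with an explicit strategy that attains it to this accuracy. In the same limit, for initial surplus above $1/\e$, the committed threshold exceeds $2a/b^2$ by a factor asymptotic to $K_c\,\eps^{3-7/(2\e)}\exp(1/(\e\eps))$, with an explicit constant $K_c$.

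\medskip
\noindent\textit{MSC2020 codes}: 93E20, 91G05, 91G50, 60F10

\medskip
\noindent\textit{Keywords}: Optimal dividends, mean-variance frontier, precommitment, singular control, sharp large deviations
\end{abstract}

\section{Introduction}\label{sec:intro}

In de Finetti's problem \cite{D1957}, a company distributes its surplus so as to maximize the mean of $Y$, the present value of all dividends paid before ruin. For a Brownian surplus, a constant barrier is optimal (see Jeanblanc-Picqu\'e and Shiryaev \cite{JS1995} and Asmussen and Taksar \cite{AT1997}), and the moments of $Y$ under any constant barrier are known (see Gerber and Shiu \cite{GS2004}). Much less is known about which pairs of mean and variance can be reached by \emph{arbitrary} strategies.

Let $a>0$ and $b>0$ be the drift and volatility of the surplus, $\rho>0$ the discount rate, and $x$ the initial surplus. Cao et al.\ \cite{CLYZ} recently introduced the mean-variance (MV) objective $\E(Y)-\frac{\gam}{2}\V(Y)$ in this model and studied it as a game among the manager's successive selves. Their Theorem 4.1 says that immediate liquidation, which gives $Y=x$, is an equilibrium whenever
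\[
\gam\ge\kappa:=\frac{2a}{b^2}.
\]
They explain the result by the size of the variance penalty, and they note that the same constant appears under exponential utility in Grandits et al.\ \cite{GHSZ2007}. This suggests that $\kappa$ reflects a constraint on the dividends themselves, namely, that each unit of expected gain over $x$ costs at least $b^2/a$ units of variance. An equilibrium, however, is tested only against instantaneous deviations. We therefore ask: \emph{what is the least variance with which discounted dividends can exceed the cash on hand by a given amount in the mean?} In particular, at what risk aversion $\gam_c(x)$ does a manager who can commit choose to liquidate?

The answer depends on the dimensionless number
\[
\eps=\frac{\rho b^2}{2a^2}.
\]
Our first result (Theorem \ref{thm:liq}) is exact. For any $x>0$, the inequality
\begin{equation}\label{eq:ineq}
\E(Y)-x\le\frac{a}{b^2}\,\V(Y)
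\end{equation}
holds for all strategies if and only if $a^2\le\rho b^2$, that is, $\eps\ge\frac12$. The constant $a/b^2$ can never be lowered.

Our second result (Theorem \ref{thm:main}) shows how badly \eqref{eq:ineq} fails as $\eps\to0$. Measure money in units of the perpetuity value $a/\rho$. For fixed $x>0$ and $z\in(0,1)$, the least variance among strategies with $\E(Y)\ge x+z$ is asymptotic to
\[
K(z)\,\eps^{\frac72\e^{z-1}-1}\,\e^{-I(z)/\eps}+(x+z)^2\,\e^{-x/\eps},\qquad I(z)=\e^{z-1}-z,
\]
with $K$ explicit. An asymptotically efficient strategy treats the target for $Y$ as a debt to the shareholders. When this debt exceeds the surplus by $z$, the company caps its reserve at approximately $I(z)$. The cap rises as the company approaches its target, up to about $I(0)=1/\e$. The same constant governs the liquidation threshold: for $x>1/\e$, the ratio $\gam_c(x)/\kappa$ grows like $\exp(1/(\e\eps))$, and we find its prefactor.

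To our knowledge, earlier work on the MV criterion for $Y$ concerns equilibria only. Besides \cite{CLYZ}, Cao et al.\ \cite{CLYZrate} treat bounded dividend rates. Later papers develop equilibrium theory for regular-singular MV control (Liang et al.\ \cite{LLZ2026}) and for dividends under heterogeneous discount rates (Y.~Cao et al.\ \cite{CGLL2026}). Christensen and Lindensj\"o \cite{CL} compare precommitment with equilibrium in a dividend problem, but there the time inconsistency comes from a constraint on the number of payments. The closest work on committed, risk-averse managers maximizes the expected utility of $Y$. For exponential utility, Grandits et al.\ \cite{GHSZ2007} obtain a time-dependent barrier, provided that an integral equation has a solution, and Eisenberg and Kr\"uhner \cite{EK} bound the loss from simple strategies when the rate is bounded. B\"auerle and Ja\'skiewicz \cite{BJ} study exponential and power utilities in discrete time. None of these papers determines the efficient frontier. Our results also separate MV from exponential utility, under which liquidation is optimal for $\gam\ge\kappa$ at \emph{every} discount rate \cite{GHSZ2007}.

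Several of our tools are borrowed. The reduction of an MV problem to a quadratic target problem is due to Li and Ng \cite{LN2000} and Zhou and Li \cite{ZL2000}. Carrying the accumulated dividends as a second state variable follows \cite{BJ}. Bayraktar and Cohen \cite{BC} study a small-noise limit of a different ruin problem at the logarithmic scale. To obtain prefactors, we add a corrector to a one-dimensional profile, in the spirit of the perturbed test functions of Evans \cite{E1989} and of their use in singular control by Soner and Touzi \cite{ST2013}. The two-dimensional free-boundary problem itself is never solved. Both theorems rest on explicit subsolutions and supersolutions.

Section \ref{sec:model} formulates the problem, and Section \ref{sec:ver} gives a verification theorem. We prove the exact criterion in Section \ref{sec:liq} and the asymptotic results in Section \ref{sec:front}. Section \ref{sec:num} evaluates the formulas for the parameters of \cite{CLYZ}, and Section \ref{sec:con} closes with open questions.

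\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion with respect to a filtration satisfying the usual conditions. Under cumulative dividends $D$, the surplus is
\[
X_t=x+at+bB_t-D_t,\qquad X_{0^-}=x>0,
\]
and ruin occurs at $\tau=\inf\{t\ge0:X_t\le0\}$.

\begin{definition}
A strategy $D$ is {\rm admissible} if it is adapted, right-continuous, non-decreasing, and constant after $\tau$, with $D_{0^-}=0$ and $\Delta D_t\le X_{t^-}$ for all $t$.
\end{definition}

All strategies below are admissible; they need not be Markov. Put $Y=\int_{[0,\tau]}\e^{-\rho t}\,\drm D_t$. Integration by parts gives
\[
0\le Y=x+\int_0^\tau\e^{-\rho t}(a-\rho X_t)\,\drm t+b\int_0^\tau\e^{-\rho t}\,\drm B_t,
\]
so $Y$ is square integrable and $\E(Y)\le x+a/\rho$. Write $J_\gam(x;D)=\E(Y)-\frac\gam2\V(Y)$.

\begin{definition}
For $z\ge0$, the {\rm least variance} and the {\rm least squared shortfall} are
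\[
\mV(x,z)=\inf\{\V(Y):\E(Y)\ge x+z\},\qquad S(x,z)=\inf_D\E\big[(x+z-Y)_+^2\big].
\]
The {\rm liquidation thresholds} are
\[
\gam_c(x)=\inf\{\gam>0:J_\gam(x;D)\le x\text{ for all }D\},\qquad \gam_c^*=\sup_{x>0}\gam_c(x).
\]
Here $\inf\emptyset=\infty$.
\end{definition}

Because $J_\gam$ is continuous and non-increasing in $\gam$, liquidation maximizes $J_\gam(x;\cdot)$ exactly when $\gam\ge\gam_c(x)$.

Given a target $c=x+z$, define the \emph{debt} $R$ and the \emph{gap} $Z$ by
\[
R_t=\e^{\rho t}\Big(c-\int_{[0,t]}\e^{-\rho s}\,\drm D_s\Big),\qquad Z_t=R_t-X_t.
\]
A dividend lowers $R$ and $X$ equally, so $Z$ is continuous, with $Z_0=z$. Let $\sigma=\tau\wedge\inf\{t:Z_t=0\}$. To \emph{cap} a strategy is to follow it up to $\sigma$ and then pay out any remaining surplus. The capped strategy delivers exactly $c$ if the gap closes, and it delivers the original $Y\le c$ otherwise. Its present value $Y'$ therefore satisfies $0\le c-Y'\le(c-Y)_+$.

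\begin{lemma}\label{lem:embed}
For $\gam>0$, we have $\gam\ge\gam_c(x)$ if and only if
\begin{equation}\label{eq:line}
S(x,z)\ge\frac{2z}{\gam}-\frac1{\gam^2}\qquad\text{for all }z\ge0.
\end{equation}
Moreover, $\gam_c(x)$ is non-increasing in $\rho$ for fixed $a$, $b$, and $x$.
\end{lemma}

\begin{proof}
For every real $c$,
\[
J_\gam(x;D)=c-\frac1{2\gam}-\frac\gam2\,\E\big[(c-Y)^2\big]+\frac\gam2\Big(c-\E(Y)-\frac1\gam\Big)^2.
\]
Suppose \eqref{eq:line} holds. If $\E(Y)\ge x$, the choice $c=\E(Y)+1/\gam$ gives $J_\gam\le x$, and if $\E(Y)<x$, this is trivial. Conversely, suppose $\gam\ge\gam_c(x)$. Applying the identity with $c=x+z$ to the capped version of any $D$ gives
\[
x\ge x+z-\frac1{2\gam}-\frac\gam2\,\E\big[(c-Y)_+^2\big],
\]
which is \eqref{eq:line}. Finally, raising $\rho$ lowers $Y$ pathwise and so cannot lower $S$.
\end{proof}

We now take $a/\rho$ as the unit of money and $1/\rho$ as the unit of time. This leaves $\eps$ and $\gam/\kappa$ unchanged. In these \emph{normalized units}, which we use unless stated otherwise,
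\[
a=\rho=1,\qquad b^2=2\eps,\qquad \kappa=1/\eps,
\]
and
\begin{equation}\label{eq:dyn}
\drm R_t=R_t\,\drm t-\drm D_t,\qquad \drm Z_t=(R_t-1)\,\drm t-\sqrt{2\eps}\,\drm B_t.
\end{equation}

For a Lipschitz function $\phi$ with $\phi(z)>z$, let $D^\phi$ be the capped version of the strategy that pays just enough to keep $R\le\phi(Z)$. Before capping, it is the solution of \eqref{eq:dyn} together with
\[
D_t=\sup_{s\le t}\Big(c+\int_0^sR_u\,\drm u-\phi(Z_s)\Big)_+.
\]
This is a Lipschitz Volterra equation for the path of $R$, so Picard iteration gives a unique adapted solution. In terms of the surplus, $D^\phi$ reflects $X$ at the moving barrier $\phi(Z_t)-Z_t$.

\section{Verification theorem}\label{sec:ver}

Up to time $\sigma$, the pair $(Z,R)$ stays in the wedge $\{(z,y):0\le z\le y\}$. For functions on the wedge, $x$ stands for $y-z$, and partial derivatives refer to the variables $(z,y)$. Define
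\[
\mL v=\eps\,v_{zz}+(y-1)\,v_z+y\,v_y-2v,
\]
and note that
\begin{equation}\label{eq:Lz2}
\mL z^2=2\eps+2z(x-1).
\end{equation}
Call $v$ \emph{regular} if it is $C^1$ and, apart from finitely many values of $z$, has a continuous derivative $v_{zz}$ that is bounded on bounded sets. Inequalities for $\mL v$ are required only away from those values.

\begin{theorem}\label{thm:ver}
Let $v\ge0$ be regular.
\begin{itemize}
\item[$1.$] If $\mL v\ge0$, $v_y\le0$, and $v(z,z)\le z^2$ throughout the wedge, then $S(x,z)\ge v(z,x+z)$.
\item[$2.$] Let $\bar z>0$. Suppose that, for $0\le z\le\bar z$,
\[
\mL v\le0\ \text{ if }y\le\phi(z),\qquad v_y=0\ \text{ if }y\ge\phi(z),\qquad v(z,z)\ge z^2,
\]
and that $v(\bar z,y)\ge y^2$ for $y\le\phi(\bar z)$. Then $D^\phi$ with initial gap $z\le\bar z$ satisfies
\[
\E\big[(x+z-Y)^2\big]\le v(z,x+z).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $U_t=\e^{-2t}v(Z_t,R_t)$, so that $U_{0^-}=v(z,c)$. Up to $\sigma$, It\^o's formula gives
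\[
\e^{2t}\,\drm U_t=\mL v\,\drm t-\sqrt{2\eps}\,v_z\,\drm B_t-v_y\,\drm D^{\rm cont}_t+\big(v(Z_t,R_{t^-}-\Delta D_t)-v(Z_t,R_{t^-})\big).
\]
The formula extends to regular $v$ by mollification, since $R$ has finite variation and $Z$ spends zero time at any given level.

\step{1} Under the first set of conditions, $0\le v\le z^2$. Hence $0\le U_t\le(\e^{-t}Z_t)^2\le c^2$ for $t\le\sigma$, and $U_{t\wedge\sigma}$ is a bounded submartingale under every strategy. If $\sigma<\infty$, then either $Z_\sigma=0$, or $\sigma=\tau$ and $\e^{-\sigma}Z_\sigma=c-Y$. If $\sigma=\infty$, then $\e^{-t}Z_t\le\e^{-t}R_t\to c-Y$. In all cases $\lim_{t\to\infty}U_{t\wedge\sigma}\le(c-Y)_+^2$, and bounded convergence proves the claim.

\step{2} Under the second set of conditions, let $\bar\sigma=\sigma\wedge\inf\{t:Z_t=\bar z\}$. Under $D^\phi$, the process $U_{t\wedge\bar\sigma}$, evaluated before the final payment that caps the strategy, is a non-negative supermartingale. Also $0\le c-Y\le\e^{-t}R_t$ for $t\le\bar\sigma$. If $\bar\sigma=\infty$, then $R$ is bounded, so $Y=c$. If the gap closes at $\bar\sigma$, again $Y=c$. In the two remaining cases, ruin and $Z_{\bar\sigma}=\bar z$, the boundary conditions give $U_{\bar\sigma}\ge(\e^{-\bar\sigma}R_{\bar\sigma})^2\ge(c-Y)^2$. Fatou's lemma completes the proof.
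\end{proof}

\begin{remark}\label{rem:comp}
We will often meet the equation
\begin{equation}\label{eq:ode}
\eps F''+(\delta(z)-1)F'-2F=0,
\end{equation}
with $\delta$ piecewise continuous and $F\in C^1$. Its solutions satisfy $\mL F=(y-\delta(z))F'$. It is equivalent to the linear system $F'=G$, $\eps G'=2F+(1-\delta)G$, whose off-diagonal coefficients are positive. Consequently, a pair that satisfies this system with ``$\le$'' and lies componentwise below a solution at one point stays below it to the right of that point. We refer to this standard fact as {\rm comparison}.
\end{remark}

\section{Optimality of immediate liquidation}\label{sec:liq}

We first decide when the constant $2a/b^2$ of \cite{CLYZ} is also the threshold under commitment. The theorem is stated in the original units.

\begin{theorem}\label{thm:liq}
If $a^2\le\rho b^2$, then $\gam_c(x)=2a/b^2$ for every $x>0$. If $a^2>\rho b^2$, then $\gam_c(x)>2a/b^2$ for every $x>0$.
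\end{theorem}

\begin{proof}
We work in normalized units.

\step{1} We show that liquidation is not optimal if $\gam<\kappa$, or if $\gam=\kappa$ and $\eps<\frac12$.

Put $z_0=1/\gam\ge\eps$, take a small $l\in(0,x)$, and set $y=z_0+l$. For an initial gap $z\in(z_0,y)$, pay the lump sum that makes $R_0=y$, then pay at rate $y$, and liquidate when $Z$ reaches $z_0$. Until the exit time $T$ of $Z$ from $(z_0,y)$, we have $R\equiv y$, and $c-Y=\e^{-T}Z_T$. Thus $f(z)=\E[(c-Y)^2]$ solves \eqref{eq:ode} with $\delta\equiv y$, $f(z_0)=z_0^2$, and $f(y)=y^2$.

Let $F$ solve the same equation with $F(z_0)=z_0^2$ and $F'(z_0)=2z_0$. Then $F''(z_0)=2z_0(1-l)/\eps$. If $z_0=\eps$, we also have $F'''(z_0)=2(1+\eps)/\eps+O(l)$. Taylor's formula gives
\[
F(y)-y^2=\begin{cases}(z_0/\eps-1)\,l^2+O(l^3),&z_0>\eps,\\[3pt] \dfrac{1-2\eps}{3\eps}\,l^3+O(l^4),&z_0=\eps.\end{cases}
\]
In both cases under consideration, $F(y)>f(y)$ for small $l$, so $f'(z_0)<2z_0$ by comparison. Therefore $S(x,z)\le f(z)<2z_0z-z_0^2$ for $z$ slightly above $z_0$, and \eqref{eq:line} fails.

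\step{2} It remains to prove $\gam_c(x)\le\kappa$ for $\eps\ge\frac12$. By Lemma \ref{lem:embed}, it suffices to take $\eps=\frac12$ and show that $S(x,z)\ge z-\frac14$. Put
\[
s=(z-\tfrac12)_+,\qquad p=(1-x)_+,\qquad m=1-2p^3+p^4,\qquad n=1-p^4,
\]
and define
\begin{equation}\label{eq:cert}
v=z^2-A_1m-A_2n,\qquad A_1=\frac{2s^2}{(2+s)^2},\qquad A_2=sA_1.
\end{equation}
The functions $m$ and $n$ are $C^2$ and non-decreasing in $x$, take values in $[0,1]$, and vanish at $x=0$. Hence $v$ is regular, $v_y\le0$, and $v(z,z)=z^2$. Since $A_1+A_2\le s^2$, we have $v\ge z^2-s^2\ge(z-\frac14)_+$. By Theorem \ref{thm:ver}, we only need $\mL v\ge0$. For $z<\frac12$, this follows from \eqref{eq:Lz2}.

\step{3} We verify $\mL v\ge0$ for $z>\frac12$. Let first $x\le1$. In the variables $(s,p)$,
\[
\mL=\tfrac12(\partial_s+\partial_p)^2+(s+\tfrac12-p)\,\partial_s-\partial_p-2,\qquad \mL z^2=1-p-2sp.
\]
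With $\xi=s/2$, the derivatives with respect to $s$ are
\[
A_1'=\frac{2\xi}{(1+\xi)^3},\quad A_1''=\frac{1-2\xi}{(1+\xi)^4},\quad A_2'=\frac{2\xi^2(3+\xi)}{(1+\xi)^3},\quad A_2''=\frac{6\xi}{(1+\xi)^4}.
\]
Substitution yields $2(1+\xi)^4\mL v=\sum_{j=0}^5c_j\xi^j$, in which
\begin{align*}
c_0&=(1-p)^3(1+p), & c_1&=2(1-p)^2(1-2p)(1-2p-p^2),\\
c_2&=4(1-p-6p^2+13p^3-p^4-2p^5), & c_3&=8p(1-6p+6p^2+3p^3-2p^4),\\
c_4&=8-6p+48p^2(1-p)+10p^4-4p^5, & c_5&=8(1-p+6p^2-4p^3-p^4).
\end{align*}
Let $p\in[0,1]$. Clearly $c_0\ge(1-p)^4$ and $c_5\ge0$. Because $w(w-p^2)\ge-\frac14$ for all real $w$, we have $c_1\ge-\frac12(1-p)^2$. Next,
\[
\frac{c_2}4\ge1-p-6p^2+10p^3=\frac15+(1-2p)^2\Big(\frac45+2p\Big)+\frac p5\,(1-6p+10p^2)\ge\frac15.
\]
From $1-6p+6p^2\ge-\frac12$ we get $c_3\ge-4$. From $48p^2(1-p)+6p^4\ge6p^2$ we get $c_4\ge8-6p+6p^2\ge\frac{13}2$. Altogether,
\[
\sum_{j=0}^5c_j\xi^j\ge\Big((1-p)^2-\frac\xi4\Big)^2+\xi^2\Big(\frac{59}{80}-4\xi+\frac{13}2\,\xi^2\Big)\ge0,
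\]
since the last quadratic has negative discriminant.

For $x\ge1$, the function $v$ depends on $z$ only, and $v_z=2z-A_1'-A_2'\ge2z-s\ge0$. So $\mL v$ is non-decreasing in $y$ there. As $\mL v$ is continuous across $x=1$, it is non-negative for $x\ge1$ as well.
\end{proof}

\begin{remark}
In the definition of equilibrium in {\rm\cite{CLYZ}}, paying the whole surplus is an allowed deviation, so every equilibrium value is at least $x$. For $\gam\ge\gam_c^*$, it is also at most $x$. Thus, when $a^2\le\rho b^2$ and $\gam\ge2a/b^2$, the value function found in Theorem $4.1$ of {\rm\cite{CLYZ}} is the only equilibrium value function, even among time-dependent equilibria.
\end{remark}

\section{Asymptotically efficient dividend strategies}\label{sec:front}

In this section, $\eps\to0$, and $f\sim g$ means $f/g\to1$. For $z\in[0,1]$, write
\[
r=\e^{z-1},\qquad I(z)=r-z,\qquad q=(1-r)^2+3\eps,\qquad \ell=\log\frac{\sqrt{\pi/2}\;q}{\eps^{7/2}\,r^2},
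\]
and let $z_*$ minimize
\[
\tilde\beta(z)=I(z)-2\eps(1-r)+\eps r\ell
\]
over $[0,1]$. The barrier we use is
\begin{equation}\label{eq:beta}
\beta(z)=\tilde\beta(z\wedge z_*),\qquad \phi(z)=z+\beta(z),\qquad z\ge0.
\end{equation}
For $0\le z<1$, define
\[
\Psi(z)=K(z)\,\eps^{\frac72r-1}\e^{-I(z)/\eps},\qquad K(z)=\frac{r^4\e^{2(1-r)}}{1-r}\bigg(\sqrt{\frac2\pi}\,\frac{r^2}{(1-r)^2}\bigg)^{r}.
\]

\begin{theorem}\label{thm:main}
In normalized units, the following statements hold as $\eps\to0$.
\begin{itemize}
\item[$1.$] Uniformly for $z$ in a compact subset of $(0,1)$ and $x$ bounded away from $0$,
\begin{equation}\label{eq:front}
\mV(x,z)\sim S(x,z)\sim\Psi(z)+(x+z)^2\e^{-x/\eps}.
\end{equation}
For small $\eps$, the strategy $D^\phi$ given by \eqref{eq:beta}, with initial gap $z+\eps^2$, has $\E(Y)\ge x+z$, and its variance is asymptotic to $\mV(x,z)$.
\item[$2.$] For every fixed $x>1/\e$,
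\begin{equation}\label{eq:gc}
\frac{\gam_c(x)}\kappa\sim\frac{\gam_c^*}\kappa\sim K_c\,\eps^{3-\frac7{2\e}}\exp\Big(\frac1{\e\eps}\Big),
\end{equation}
in which $K_c=2\e^2\big(\sqrt{\pi/2}\;\e^2(\e-1)^2\big)^{1/\e}\approx49.9$.
\end{itemize}
\end{theorem}

The function $I$ has a heuristic explanation, which the proof does not use. A company holding reserve $\beta$ can miss its target in two ways. It may be ruined quickly, which has probability of order $\e^{-\beta/\eps}$. Or its gap may climb to $1$, where the interest on the debt absorbs the whole income. By \eqref{eq:dyn}, the gap has drift $-(1-z-\beta)$, so the second event has probability of order $\e^{-I/\eps}$, with $-I'=1-z-\beta$ and $I(1)=0$. A larger reserve makes the first event rarer and the second more likely. Balancing them gives $\beta=I$, hence $I'=I+z-1$, and hence $I(z)=\e^{z-1}-z$.

The proof needs three lemmas. Below, $C$ denotes constants independent of $\eps$, all statements are for sufficiently small $\eps$, and
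\[
L=\log(1/\eps),\qquad z_1=1-\eps^{2/5},\qquad W(z)=\eps^{-2}r^4\e^{-\beta(z)/\eps}.
\]
With $\chi$ a standard normal variable, let $N(z)=\E[(z-1+\sqrt\eps\,\chi)_+^2]$. Gaussian integration by parts shows that $N$ solves \eqref{eq:ode} with $\delta(z)=z$. It is increasing and convex, and
\begin{equation}\label{eq:N}
(z-1)_+^2\le N(z)\le(z-1)_+^2+\eps,\qquad N'(z)\ge2(z-1)_+.
\end{equation}

\begin{lemma}\label{lem:beta}
The function $\beta$ is $C^1$, convex, and non-increasing, with $0<\beta\le\frac12$. Its minimum $\beta_*$ satisfies $\beta_*/\eps=\frac52L+O(1)$. For all $z\ge0$,
\begin{equation}\label{eq:phi}
\tfrac13\le\phi'\le1,\qquad |\phi''|\le2,\qquad |(1-\phi')(\phi'-\phi)|\le C\eps.
\end{equation}
On $[0,1]$, we have $\phi=r+O(\eps L)$ and $\phi'=r+O(\sqrt\eps)$. On $[0,z_1]$,
\begin{equation}\label{eq:W}
\frac{W'}W=\frac{1-\phi}\eps+\frac2{1-r}+O\Big(\frac{\eps}{(1-r)^3}\Big).
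\end{equation}
At $z=z_1$, we have $N'\sim W$ and $N\sim\eps W/(1-r)$. Finally, uniformly on $[z_1,1]$,
\begin{equation}\label{eq:mills}
\eps^2N'\ge(1-o(1))\,\e^{-\beta/\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=2r(1-r)/q$. Then $0\le g\le C/(1-r+\sqrt\eps)$, $0<\ell\le CL$, and $\ell'=-2-g$. Also $g'=2r(1-2r)/q+g^2$. Since $q\ge3\eps$ and $q^2\ge12\eps(1-r)^2$, this gives $-\frac23\le\eps g'\le\frac13+\eps$. Differentiating,
\[
\tilde\beta'=r-1+\eps r(\ell-g),\qquad \tilde\beta''=r\big(1-\eps g'+o(1)\big)\in[\tfrac15,2].
\]
Because $\tilde\beta'(1)=\tilde\beta(1)=\eps\ell(1)=\eps(\frac52L+O(1))$, we obtain $0<1-z_*\le C\eps L$ and $\beta_*=\tilde\beta(1)-O(\eps^2L^2)$. On $[0,z_*]$,
\[
\phi'-\phi=\eps\big(2(1-r)-rg\big),\qquad 0\le1-\phi'\le1-r+C\sqrt\eps,
\]
whereas $\phi'=1$ beyond $z_*$. This proves all assertions before \eqref{eq:W}.

On $[0,z_1]$, we have $W'/W=4+(1-\phi')/\eps=(1-\phi)/\eps+2+2r+rg$. Now \eqref{eq:W} follows from
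\[
rg=\frac{2r^2}{1-r}+O\Big(\frac\eps{(1-r)^3}\Big),\qquad 2+2r+\frac{2r^2}{1-r}=\frac2{1-r}.
\]

On $[z_1,1]$, put $\nu=(1-z)/\sqrt\eps$, and let $\mathsf n$ be the standard normal density. There $I=\frac12(1-z)^2+O(\eps^{6/5})$ and $(1-r)\ell\to0$, so, uniformly,
\[
\e^{-\beta/\eps}\sim2\eps^{5/2}\,\frac{\mathsf n(\nu)}{\nu^2+3}.
\]
On the other hand, $\eps^2N'=2\eps^{5/2}\,\E[(\chi-\nu)_+]$ and $N=\eps\,\E[(\chi-\nu)_+^2]$. The identity
\[
(\nu^2+3)\,\E[(\chi-\nu)_+]=\mathsf n(\nu)+\E[(\chi-\nu)_+^3]
\]
gives \eqref{eq:mills}. At $z_1$ we have $\nu\to\infty$, and the two equivalences follow from $\E[(\chi-\nu)_+^j]\sim j!\,\mathsf n(\nu)/\nu^{j+1}$.
\end{proof}

The next lemma describes the one-dimensional profile.

\begin{lemma}\label{lem:ode}
Let $0\le z_0\le\eps^2$. Suppose that $\delta\le\phi$ on $[z_0,z_1]$ and $\int_{z_0}^{z_1}(\phi-\delta)\,\drm z=o(\eps)$. Let $F$ solve \eqref{eq:ode} with $F'(z_0)=W(0)$ and $0\le F(z_0)\le\eps^2W(0)$. Then $F'\sim W$ uniformly on $[z_0,z_1]$, and $F\sim\Psi$ uniformly on compact subsets of $(0,1)$. Moreover, $F(z_1)\sim N(z_1)$ and $F'(z_1)\sim N'(z_1)$.
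\end{lemma}

\begin{proof}
On $[z_0,z_1]$ we have $1-\delta\ge1-\phi\ge\frac23(1-r)$, so $F\ge0$ and $F'>0$. The ratio $H=F/F'$ satisfies
\begin{equation}\label{eq:ric}
\eps F''/F'=1-\delta+2H,\qquad \eps H'=\eps-H(1-\delta+2H).
\end{equation}
It starts below the increasing function $2\eps/(1-r)$, and $H'<0$ wherever the two are equal. Hence $0\le H\le2\eps/(1-r)$. Rewrite the second equation in \eqref{eq:ric} as
\[
\frac H\eps-\frac1{1-r}=-\frac{H'}{1-r}-\frac{2H^2}{\eps(1-r)}+\frac{(\delta-r)H}{\eps(1-r)},
\]
and integrate over $[z_0,z]$ with $z\le z_1$. After an integration by parts in the first term, the first two terms on the right contribute $O(\eps/(1-z_1)^2)=O(\eps^{1/5})$. The third contributes at most
\[
2\int_{z_0}^{z_1}\frac{|\phi-r|+\phi-\delta}{(1-r)^2}\,\drm z=O(\eps^{3/5}L)+o(\eps^{1/5})
\]
in absolute value. The error in \eqref{eq:W} also integrates to $O(\eps^{1/5})$. By \eqref{eq:W} and \eqref{eq:ric}, $\log(F'/W)$ therefore varies by $o(1)$ on $[z_0,z_1]$. Since $W(z_0)\sim W(0)$, we get $F'\sim W$.

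By \eqref{eq:W}, we also have $(\eps W/(1-r))'\sim W$ uniformly on $[0,z_1]$, and $W(0)=o(W(z))$ uniformly for $z\le z_1$ bounded away from $0$. Integrating gives $F\sim\eps W/(1-r)$ uniformly for such $z$. On compact subsets of $[0,1)$, we have $\eps W/(1-r)\sim\Psi$ by the definition of $\beta$. At $z_1$, Lemma \ref{lem:beta} applies.
\end{proof}

If $F$ solves \eqref{eq:ode} with $\delta=\phi$, then $\mL F=-\eps uF'$, where
\[
u=\frac{\phi(z)-y}\eps=\frac{\beta(z)-x}\eps
\]
is the scaled distance to the barrier. The corrector that cancels this term is built from
\[
h(u)=\e^u-1-u-\tfrac12u^2,\qquad Q(u)=\e^{-u}h(u)\,\mathbf 1_{\{u\ge0\}}.
\]
The function $Q$ is $C^2$ and increases from $0$ to $1$. Let $\mH=\eps\,\partial_{zz}+(1+y)\,\partial_z+y\,\partial_y$, and note that $\mH x=-1$.

\begin{lemma}\label{lem:corr}
Let $k(y)>0$ be $C^1$, and let $\Theta$ be regular. For $u\ge0$,
\begin{equation}\label{eq:corr}
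\mL\big(k\,\e^{-x/\eps}\,\Theta\,Q(u)\big)=\frac{k\,\e^{-\beta/\eps}}\eps\Big\{\Theta\big(\phi'^2u+\tfrac12Au^2\big)+\eps\phi'\Theta_zu^2+\eps h(u)\,\mH_k\Theta\Big\},
\end{equation}
in which $\mH_k=\mH+yk'/k-2$ and $A=\eps\phi''+(1-\phi')(\phi'-y)$. For each fixed $\eta>0$ and all small $\eps$,
\begin{equation}\label{eq:abs}
|A|\,u^2\le\eta\,\phi'^2u+\tfrac14\eta\,\eps h(u)\qquad\text{whenever }u\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Direct differentiation gives $\mL(k\e^{-x/\eps}f)=k\e^{-x/\eps}\mH_kf$. From $Q'=\frac12u^2\e^{-u}$ and $Q''=(u-\frac12u^2)\e^{-u}$, we get $\eps\e^u\,\mH Q(u)=\phi'^2u+\frac12Au^2$. The product rule and $\e^{-x/\eps}=\e^{-\beta/\eps}\e^u$ then yield \eqref{eq:corr}.

By \eqref{eq:phi} and $y=\phi-\eps u$, we have $|A|u^2\le C\eps(u^2+u^3)$. This is at most $\frac14\eta\eps h(u)$ when $u$ exceeds a constant depending only on $\eta$. Below that constant, it is at most $\eta u/9\le\eta\phi'^2u$ for small $\eps$.
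\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eta\in(0,\frac1{10})$. We first let $\eps\to0$ and then let $\eta\to0$.

\step{1} We bound the shortfall of $D^\phi$ from above.

Let $F_+$ solve \eqref{eq:ode} on $[0,\infty)$ with $\delta=\phi$, $F_+(0)=0$, and $F_+'(0)=W(0)$. Lemma \ref{lem:ode} applies to it. We claim that, uniformly on $[z_1,\infty)$,
\begin{equation}\label{eq:FN}
F_+\ge(1-o(1))N,\qquad F_+'\ge(1-o(1))N'.
\end{equation}
On $[z_1,1]$, put $\mu(z)=\exp(-\eps^{-1}\int_{z_1}^z\beta)$, which is $1-O(\eps^{1/5})$. The pair $(\mu N,\mu N')$ satisfies the system in Remark \ref{rem:comp}, for $\delta=\phi$, with ``$\le$''. Comparison gives \eqref{eq:FN} on $[z_1,1]$. On $[1,\infty)$, the function $N(\cdot+\beta_*)$ solves the same equation as $F_+$. Its value and slope at $1$ are asymptotic to $N(1)$ and $N'(1)$, because $\beta_*=o(\sqrt\eps)$. A second comparison proves the claim.

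Choose $\bar z>1$, depending only on $\eta$, with $(1+3\eta)(\bar z-1)^2\ge(\bar z+1)^2$. Then
\begin{equation}\label{eq:slope}
\eps^2F_+'\ge(1-o(1))\,\phi^2\phi'^2\e^{-\beta/\eps}\qquad\text{uniformly on }[0,\bar z].
\end{equation}
Indeed, on $[0,z_1]$ this follows from $F_+'\sim W$ and $\phi\phi'\sim r^2$. On $[z_1,1+\eps^{2/5}]$, where $\phi\to1$, it follows from \eqref{eq:FN}, \eqref{eq:mills}, and the monotonicity of $N'$. On the rest of the interval, \eqref{eq:N} gives $\eps^2N'\ge2\eps^{12/5}$, while $\e^{-\beta_*/\eps}=O(\eps^{5/2})$.

Now set
\[
v_+=(1+4\eta)F_+(z)+y^2\e^{-x/\eps}\,\Theta\,Q(u),\qquad \Theta=1+\eta(1+x).
\]
With $k=y^2$, we have $\Theta_z=\mH_k\Theta=-\eta$, and $\Theta\le1+2\eta$ where $u\ge0$. By \eqref{eq:abs}, the braces in \eqref{eq:corr} are at most $(1+3\eta)\phi'^2u$. For $y\le\phi(z)$ and $z\le\bar z$, it follows from \eqref{eq:slope} that
\[
\mL v_+\le\frac u\eps\Big((1+3\eta)\phi^2\phi'^2\e^{-\beta/\eps}-(1+4\eta)\eps^2F_+'\Big)\le0.
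\]
For $y\ge\phi(z)$, we have $\partial_yv_+=0$. Also, $v_+(z,z)\ge(1+\eta)Q(\beta_*/\eps)z^2\ge z^2$. By \eqref{eq:FN} and \eqref{eq:N}, $v_+(\bar z,y)\ge(\bar z+1)^2\ge\phi(\bar z)^2$. Theorem \ref{thm:ver} now shows that, for all $x>0$ and $z\in[0,1]$, the strategy $D^\phi$ satisfies
\begin{equation}\label{eq:upper}
\E\big[(x+z-Y)^2\big]\le(1+4\eta)\Big(F_+(z)+(x+z)^2\e^{-x/\eps}\,\mathbf 1_{\{x<\beta(z)\}}\Big).
\end{equation}

\step{2} We construct a candidate $v_-$ for the first part of Theorem \ref{thm:ver}.

Put $\alpha=1-5\eta$, $\lambda=\alpha W(0)$, and $z_0=\lambda/2$. Note that $\lambda$ is exponentially small in $1/\eps$. Let $F_-=z^2$ on $[0,z_0]$, and continue it as a $C^1$ solution of \eqref{eq:ode} with
\[
\delta(z)=\begin{cases}z,&z_0\le z<\eps^2\ \text{ or }\ z>z_1,\\ \phi(z)-\sqrt\eps,&\eps^2\le z<\eps^{3/4},\\ \phi(z),&\eps^{3/4}\le z\le z_1.\end{cases}
\]
Lemma \ref{lem:ode} applies to $F_-/\alpha$. By comparison, $F_-\sim\alpha N$ and $F_-'\sim\alpha N'$ uniformly on $[z_1,\infty)$. The slope $F_-'$ increases from $\lambda$ on $[z_0,z_1]$, and $N'(z_1)/\lambda\to\infty$. So $F_-'\ge\lambda$ on $[z_0,\infty)$, and
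\begin{equation}\label{eq:tangent}
F_-(z)\ge\lambda z-\lambda^2/4\qquad\text{for all }z\ge0.
\end{equation}

Fix an integer $j\ge1/\eta$, and define
\begin{gather*}
M=(y\e^{2x})^j,\qquad \theta=(1-\eta)\,\e^{-\eta(x+M)},\qquad \zeta=\frac{(z-\eps^2)_+}\eps,\qquad P(\zeta)=1-(1+\zeta)\e^{-\zeta},\\
k(y)=y^2\ \text{ for }y\ge2\eps,\qquad k(y)=4\eps^2\e^{y/\eps-2}\ \text{ for }y\le2\eps.
\end{gather*}
The candidate is
\[
v_-=F_-(z)+\Gamma,\qquad \Gamma=k(y)\,\e^{-x/\eps}\,\theta\,P(\zeta)\,Q(u).
\]
The factors $P$ and $\theta$ switch the corrector off for very small gaps and for large gaps, respectively. The function $v_-$ is non-negative and regular. It is non-increasing in $y$, because $k\e^{-y/\eps}$, $\theta$, and $Q(u)$ are.

We record two properties of $\theta$. First, $\mH M=(4j^2\eps-j)M\le0$, so
\begin{equation}\label{eq:th1}
\mH\theta\ge-\eta\,\theta\,\mH(x+M)\ge\eta\theta,\qquad \theta_z\ge0.
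\end{equation}
Second, let $z\le1$ and $u\ge0$. Then $x\le\frac12$ and
\[
\log y+2x\le\log\phi+2\beta=2\e^{z-1}-z-1+o(1).
\]
The convex function $2\e^{z-1}-z-1$ is non-positive at $0$ and at $1$. Hence $M\le1+o(1)$, and
\begin{equation}\label{eq:th2}
\theta\ge1-3\eta\qquad\text{if }z\le1\text{ and }u\ge0.
\end{equation}

\step{3} We check that $v_-(z,z)\le z^2$.

On $[0,\eps^2]$, we have $\Gamma=0$. Also $F_-\le z^2$ there, since $F_-''=O(\lambda/\eps)\le2$ on $(z_0,\eps^2)$.

Let $z\ge\eps^2$. Then $k(z)P(\zeta)\le z^2$. This is clear for $z\ge2\eps$, and for $s=z/\eps\le2$ it follows from
\[
k(z)P(\zeta)\le4\e^{-2}\eps^2(\e^s-1-s)\le\e^{-2}(\e^2-3)\,\eps^2s^2.
\]
Since $\e^{\eta z^j}\ge1+\eta z^j\ge\max\{1,z\}$, we conclude that $\Gamma(z,z)\le(1-\eta)\min\{z^2,z\}$. On $[\eps^2,\frac12]$, the function $F_-$ is exponentially small, and on $[\frac12,1]$ it is at most $N(1)\le\eps$. So $F_-\le\eta z^2$ on $[\eps^2,1]$. For $z\ge1$, \eqref{eq:N} gives $F_-\le(z-1)^2+\eps\le z^2-(1-\eta)z$. The boundary inequality follows.

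\step{4} We check that $\mL v_-\ge0$.

Let $\Theta=\theta P(\zeta)$ and $z>\eps^2$. Then $\Theta_z\ge0$. Using \eqref{eq:th1}, $P'\ge0$, and $P''+P'=\e^{-\zeta}$, we obtain
\[
\mH_k\Theta\ge\theta\Big(\eta P+\eps^{-1}\e^{-\zeta}-2\cdot\mathbf 1_{\{y\le2\eps\}}\Big)\ge\tfrac12\eta\theta.
\]
For the last inequality, the middle term dominates if $\zeta\le2$, whereas $P\ge\frac12$ and $y>2\eps$ if $\zeta>2$. By Lemma \ref{lem:corr}, for $z>\eps^2$ and $u\ge0$,
\begin{equation}\label{eq:LG}
\mL\Gamma\ge\frac{\e^{-\beta/\eps}}\eps\,k\,\theta\,\Big\{(1-\eta)P\phi'^2u+\tfrac14\eta\,\eps h(u)\Big\}\ge0.
\end{equation}
Elsewhere $\Gamma=0$. We have $\mL F_-\ge0$ for $z<z_0$ by \eqref{eq:Lz2}, and $\mL F_-=(y-\delta)F_-'$ for $z>z_0$. Only points with $y<\delta(z)$ remain. At such a point, $\eps^2\le z\le z_1$ and $u>0$, so \eqref{eq:th2} holds, and
\begin{equation}\label{eq:LF}
\mL F_-\ge-\eps uF_-'=-(\alpha+o(1))\,\frac{\e^{-\beta/\eps}}\eps\,r^4u.
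\end{equation}
If $u\ge\eps^{-1/2}$, the term with $h$ in \eqref{eq:LG} dominates \eqref{eq:LF}, because $k\ge\eps^2/2$ and $\eps^3h(u)/u\to\infty$ uniformly. If $u<\eps^{-1/2}$, then $y>\phi-\sqrt\eps$, so $y<\delta$ forces $z\ge\eps^{3/4}$. In that case $P\to1$ and $k\phi'^2\sim r^4$ uniformly. The first term in \eqref{eq:LG} then dominates \eqref{eq:LF}, because $(1-3\eta)(1-\eta)>\alpha$.

Theorem \ref{thm:ver} thus gives
\begin{equation}\label{eq:lower}
S(x,z)\ge v_-(z,x+z)\ge F_-(z)\qquad\text{for all }x>0\text{ and }z\ge0.
\end{equation}

\step{5} We prove the first statement of the theorem.

Let $z$ range over a compact subset of $(0,1)$, and put $y=x+z$. Then $F_+\sim\Psi$, $F_-\sim\alpha\Psi$, and $\e^{-\beta/\eps}=O(\eps\Psi)$. If $u\ge L/2$, then $P\,Q\to1$, so $\Gamma\ge\alpha y^2\e^{-x/\eps}$ by \eqref{eq:th2}. If $u\le L/2$, then, since $y^2\e^{-y/\eps}$ is decreasing,
\[
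y^2\e^{-x/\eps}\le\eps^{-1/2}\e^{-\beta/\eps}=o(\Psi).
\]
In both cases \eqref{eq:lower} gives $S\ge(\alpha-o(1))(\Psi+y^2\e^{-x/\eps})$. Together with \eqref{eq:upper}, this proves \eqref{eq:front} for $S$.

If $\E(Y)\ge x+z$, then $\V(Y)\ge\E[(\E(Y)-Y)_+^2]\ge S(x,z)$. So $\mV\ge S$. Conversely, use $D^\phi$ with target $c=x+z+\eps^2$. Since $\Psi(z+\eps^2)\sim\Psi(z)$, \eqref{eq:upper} gives
\[
\V(Y)\le\E\big[(c-Y)^2\big]\le(1+4\eta+o(1))\big(\Psi(z)+y^2\e^{-x/\eps}\big).
\]
The right side is exponentially small when $x$ is bounded away from $0$. By the Cauchy--Schwarz inequality, $\E(c-Y)\le\eps^2$, that is, $\E(Y)\ge x+z$.

\step{6} We prove the second statement.

By \eqref{eq:tangent}, \eqref{eq:lower}, and Lemma \ref{lem:embed}, we have $\gam_c^*\le2/\lambda=2/(\alpha W(0))$. Now fix $x>1/\e$, so that $x\ge\beta(0)\ge\beta(\eps^2)$ for small $\eps$. By \eqref{eq:upper} and Lemma \ref{lem:ode},
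\[
S(x,\eps^2)\le(1+4\eta+o(1))\,W(0)\,\eps^2.
\]
For $\gam=2/((1+5\eta)W(0))$ and $z=\eps^2$, the right side of \eqref{eq:line} equals $(1+5\eta-o(1))W(0)\eps^2$, because $W(0)=o(\eps^2)$. So \eqref{eq:line} fails, and $\gam_c(x)>\gam$. Hence $\gam_c(x)\sim\gam_c^*\sim2/W(0)$. Finally,
\[
W(0)\sim\e^{-2-2/\e}\bigg(\frac{\sqrt{2/\pi}}{(\e-1)^2}\bigg)^{1/\e}\eps^{\frac7{2\e}-2}\exp\Big(-\frac1{\e\eps}\Big),
\]
and $\kappa=1/\eps$, which gives \eqref{eq:gc}.
\end{proof}

The theorem also identifies the exponential order of the best attainable lower tail of $Y$, and the limiting value of the committed MV problem.

\begin{corollary}\label{cor}
Fix $x>0$ in normalized units, and let $\eps\to0$.
\begin{itemize}
\item[$1.$] For $z\in(0,1)$, we have $-\eps\log\inf_D\Pb(Y<x+z)\to\min\{x,I(z)\}$.
\item[$2.$] Let $\gam$ depend on $\eps$, with $\eps\log\gam\to s$ and $0\le s<\min\{x,1/\e\}$. Then $\sup_DJ_\gam(x;D)\to x+z_s$, where $z_s\in(0,1]$ solves $I(z_s)=s$.
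\end{itemize}
\end{corollary}

\begin{proof}
Since $Y\ge0$, we have $S(x,z)\le(x+z)^2\,\Pb(Y<x+z)$ for every strategy. For the strategy in Step 5, Chebyshev's inequality gives $\Pb(Y<x+z)\le\eps^{-4}\E[(c-Y)^2]$. This proves the first claim.

For the second, note that $\sup_DJ_\gam=x+\sup_{0\le z\le1}\big(z-\frac\gam2\mV(x,z)\big)$ and that $\mV(x,\cdot)$ is non-decreasing. The function $I$ decreases strictly from $1/\e$ to $0$ on $[0,1]$. By \eqref{eq:front}, $\gam\mV(x,z)$ tends to $0$ for $0<z<z_s$ and to $\infty$ for $z_s<z<1$.
\end{proof}

\begin{remark}
Take $\gam$ to be any fixed multiple of $2a/b^2$, with multiplier at least one. Liquidation is then an equilibrium by {\rm\cite{CLYZ}}, and it gains nothing over $x$. By Corollary {\rm\ref{cor}} with $s=0$, the committed manager gains $(1-o(1))\,a/\rho$ as $\eps\to0$ with $\rho x/a$ fixed. Asymptotically, this is all that even a risk-neutral manager could gain. On the other hand, \eqref{eq:gc} and the monotonicity in Lemma {\rm\ref{lem:embed}} show that $\gam_c^*<\infty$ for all $a,b,\rho>0$. Thus, sufficiently high risk aversion does force liquidation under commitment.
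\end{remark}

\section{Numerical examples}\label{sec:num}

Cao et al.\ \cite{CLYZ} use $a=1$, $b=0.25$, and $\rho=0.2$. For these values, $\eps=1/160$, $a/\rho=5$, and $\kappa=32$. All numbers in this section are in the original units. Those taken from Theorem \ref{thm:main} are values of the asymptotic formulas; we have not bounded their error at this value of $\eps$.

Let $x=2.5$, which exceeds $a/(\e\rho)\approx1.84$. The second term in \eqref{eq:front} is then negligible, and \eqref{eq:beta} and \eqref{eq:front} give the following table.

\begin{center}
\begin{tabular}{l|ccc}
Expected gain $\E(Y)-x$ & $1$ & $2$ & $3$\\\hline
Initial barrier & $1.47$ & $1.02$ & $0.68$\\
Least variance (leading term) & $1\times10^{-18}$ & $6\times10^{-12}$ & $9\times10^{-7}$
\end{tabular}
\end{center}

In each case, the barrier rises to about $2.02$ as the gap closes. For comparison, the equilibrium in \cite{CLYZ} for $\gam=0.13$ has the constant barrier $0.3232$, and the moment formulas there give an expected gain of about $4.7$ with a variance of about $0.22$. Formula \eqref{eq:gc} puts the committed manager's liquidation threshold near $10^{25}$, whereas liquidation is already an equilibrium at $\gam=32$.

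\section{Conclusions}\label{sec:con}

We asked how much variance a company with Brownian surplus must accept for its discounted dividends to exceed its cash in the mean. The exchange rate $b^2/a$ suggested by the equilibrium analysis of \cite{CLYZ} is the true one exactly when $a^2\le\rho b^2$. When $\rho b^2/a^2\to0$ with $\rho x/a$ fixed, any fixed fraction of $a/\rho$ below one can be gained with exponentially small variance. We found that variance to within a factor $1+o(1)$, and also the liquidation threshold for $x>a/(\e\rho)$.

Three questions remain open. We have not described the frontier exactly for fixed $\eps$. We do not know how fast $\gam_c^*/\kappa$ leaves $1$ as $\eps$ falls below $\frac12$. Finally, the balance between quick ruin and accumulating debt also makes sense for surplus processes with light-tailed jumps, and it would be interesting to find what replaces $1/\e$ there.

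\end{document}
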